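# DESCENT METHODS WITH NONVANISHING RELATIVE GRADIENT ERRORS FOR CONVEX OPTIMIZATION IN BANACH SPACES

Claude

*Autonomous unpublished manuscript*

We study solvable convex optimization problems with Fréchet differentiable cost functions in reflexive Banach spaces. Function values are exact, but each gradient may carry an arbitrary error of up to $\alpha$ times the optimality residual. We construct a combined regularization and descent method which converges strongly to a solution if $\alpha<1/2$. The range extends to $\alpha<1$ for unconstrained problems in Hilbert spaces and, with an additional search along a fixed dense sequence, for all such problems in separable reflexive spaces. In the latter case, and also when $\alpha=0$, the limit is the solution selected by the regularizing function. For deterministic methods, neither of the bounds $1/2$ and $1$ can be improved.

## 1. Introduction

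Many models in optimal control, mechanics, and the theory of inverse problems lead to the problem

$$\min_{x\in D} f(x),\tag{1.1}$$

where $D$ is a closed convex subset of a reflexive Banach space $E$ and $f:E\to\mathbb R$ is convex. Its minimizing sequences need not converge in norm. The classical remedy is to minimize $f+\varepsilon\varphi$ with a regularizing function $\varphi$ and to let $\varepsilon\to0$; see [20, 22]. To turn this into an algorithm, one needs a verifiable rule for leaving each perturbed problem.

Following Konnov, Kum, and Lee [12], Ali [4] obtained such a rule from an error bound for a descent method. His main result [4, Theorem 4.2] assumes that (1.1) is solvable, that $\varphi$ is uniformly convex, and that $\nabla f$ and $\nabla\varphi$ are Lipschitz continuous and known exactly. It asserts that every outer iteration is finite and that the iterates converge strongly to the solution with the least value of $\varphi$. In Hilbert spaces, later work has relaxed the Lipschitz condition [5] and added acceleration [2], still with exact gradients.

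In a function space, however, the gradient is usually available only approximately. We consider approximations $g$ such that

$$\|g-\nabla f(x)\|\le\alpha\,r(x),\tag{1.2}$$

where the residual $r(x)$ is the distance from $-\nabla f(x)$ to the normal cone of $D$ at $x$. For $D=E$ we have $r(x)=\|\nabla f(x)\|$, and (1.2) is the relative noise model of Polyak [16, Chapter 4]. The number $\alpha$ is fixed, and the errors may be chosen by an adversary.

The known approaches to inexact data do not give strong convergence under (1.2).

- Iterative regularization requires gradient errors of size $o(\varepsilon)$; see [3, 22] and, for recent error estimates, [10]. Near the solution of the perturbed problem, (1.2) in general permits errors of exact order $\varepsilon$.
- Stochastic versions such as [9] admit larger errors, but require them to have zero mean.
- The hybrid proximal methods of Solodov and Svaiter [18] and Gárciga Otero and Svaiter [8] are the closest in spirit, since they converge strongly with a fixed relative tolerance. That tolerance concerns the proximal equation. The separating half-spaces are still built from exact information about the operator.
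- Descent methods with relative errors or angle conditions give stationarity or convergence of values [6, 19]. Convergence of their iterates is obtained under further conditions, such as strong convexity [16] or a Łojasiewicz inequality [1].

The difficulty already appears in the plane. Take $D=\mathbb R^2$, $f(x)=(x_1-1)^2/2$, $\varphi(x)=\|x\|^2/2$, and $g=(x_1-1)(1,\pm\alpha)$. Then (1.2) holds, and $g+\varepsilon x=0$ at $x=(1,\pm\alpha)/(1+\varepsilon)$. The stopping rule of [4] accepts both points, so for $\alpha>0$ it accepts a divergent sequence.

In this paper we obtain strong convergence under (1.2), assuming that (1.1) is solvable, that $f$ is Fréchet differentiable, and that its values are exact. No Lipschitz condition is imposed, and $\varphi$ need be neither smooth nor uniformly convex. Our method converges strongly to a solution in each of the following cases:

- $\alpha<1/2$;
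- $\alpha<1$, $E$ is a Hilbert space, and $D=E$;
- $\alpha<1$, $E$ is separable, and the descent steps are supplemented by a search along a fixed dense sequence.

In the third case, and whenever $\alpha=0$, the limit is the $\varphi$-minimal solution. Thus the case $\alpha=0$ already gives both conclusions of [4, Theorem 4.2] under weaker assumptions, though for a different method. We also show that no deterministic method succeeds with $\alpha=1$ in any infinite-dimensional space, or with $\alpha=1/2$ in a certain nonseparable reflexive space. We know of no earlier strong convergence result for this class of problems under (1.2) with $\alpha>0$.

The main idea is to give up verifying that the perturbed problem has been solved accurately. Instead, we move earlier iterates to almost optimal points, and verify only that each move is at most a constant times longer than necessary. The size of this constant turns out not to matter.

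## 2. Regularization on expanding finite-dimensional sets

This section contains a convergence principle which does not involve gradients. The following assumptions are in force throughout Sections 2–4.

- **(A1)** $D$ is a nonempty closed convex subset of a real reflexive Banach space $E$.
- **(A2)** $f:E\to\mathbb R$ is convex and Fréchet differentiable.
- **(A3)** Problem (1.1) has a nonempty solution set $D^*$. Its optimal value is denoted by $f^*$.
- **(B1)** $\varphi:E\to\mathbb R$ is continuous and strictly convex, and $\varphi(x)/\|x\|\to\infty$ as $\|x\|\to\infty$. Moreover, $x_k\rightharpoonup x$ and $\varphi(x_k)\to\varphi(x)$ imply $x_k\to x$.

The gradient of a Fréchet differentiable convex function is norm-to-norm continuous [15, Section 2].

Every lower semicontinuous uniformly convex function $\varphi:E\to\mathbb R$ satisfies (B1). It grows at least quadratically [23, Section 3.5], and the last property follows from the uniform convexity inequality at $(x_k+x)/2$ and weak lower semicontinuity. Hence the hypotheses of [4, Theorem 4.2] imply ours. Also, every reflexive space has an equivalent locally uniformly convex norm [21], and the square of this norm satisfies (B1).

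Put $f_\varepsilon=f+\varepsilon\varphi$. By (B1), $\varphi$ is bounded below, has bounded level sets, and has a unique minimizer on each nonempty closed convex set. Its minimizer on $D^*$ is denoted by $x^*$. We begin with a form of the standard Tikhonov argument.

**LEMMA 2.1.** *Let $W\subseteq D$ be closed and convex with $W\cap D^*\ne\emptyset$, and let $\bar x$ minimize $\varphi$ on $W\cap D^*$. Suppose that $z^k\in W$, $0<\varepsilon_k\to0$, and*

$$\limsup_{k\to\infty}\Big[\frac{f(z^k)-f^*}{\varepsilon_k}+\varphi(z^k)\Big]\le\varphi(\bar x).\tag{2.1}$$

*Then $z^k\to\bar x$ strongly and $f(z^k)-f^*=o(\varepsilon_k)$.*

*Proof.* Since $f(z^k)\ge f^*$, we have $\limsup\varphi(z^k)\le\varphi(\bar x)$, so $\{z^k\}$ is bounded. Since $\varphi$ is bounded below, $f(z^k)\to f^*$. By weak lower semicontinuity, each weak limit point $x'$ belongs to $W\cap D^*$ and satisfies $\varphi(x')\le\varphi(\bar x)$. Hence $z^k\rightharpoonup\bar x$ and $\varphi(z^k)\to\varphi(\bar x)$. The two assertions now follow from (B1) and (2.1), respectively. □

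**DEFINITION 2.2.** Let $p\in D$ and $C,\delta>0$. A point $x\in D$ is a *$(C,\delta)$-correction of $p$* if

$$f(x)+\delta\|x-p\|\le f(u)+C\delta\|u-p\|+\delta^2\qquad\forall u\in D.\tag{2.2}$$

This is a quasi-optimality condition, similar to Céa's lemma for Galerkin methods. The constant $C$ may be large.

By a polytope we mean the convex hull of a nonempty finite set. Given polytopes $P_1\subseteq P_2\subseteq\dots\subseteq D$ and positive numbers $\varepsilon_k\to0$, consider points such that

$$z^{k,j}\in P_k,\qquad f_{\varepsilon_j}(z^{k,j})\le\min_{P_k}f_{\varepsilon_j}+\varepsilon_k^2,\qquad 1\le j\le k.\tag{2.3}$$

Let $W$ be the closure of $\bigcup_kP_k$, and let $w^j$ be the unique minimizer of $f_{\varepsilon_j}$ on $W$. The next proposition shows that corrections allow the iterated limit in $k$ and $j$ to be replaced by the diagonal one. They play the role of the recovery sequences in Mosco's theory [13].

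**PROPOSITION 2.3.** *Suppose that there is a constant $C$ such that $P_k$ contains a $(C,\varepsilon_k)$-correction of $z^{l,j}$ whenever $1\le j\le l<k$. Then:*

(i) *$W\cap D^*\neq\emptyset$, so $\varphi$ has a unique minimizer $\bar x$ on this set;*

(ii) *$z^{k,j}\to w^j$ as $k\to\infty$ for each $j$, and $w^j\to\bar x$ as $j\to\infty$, both strongly;*

(iii) *$z^{k,k}\to\bar x$ strongly, and $f(z^{k,k})-f^*=o(\varepsilon_k)$.*

*Proof.* Let $p$ be one of the points $z^{l,j}$, and let $x_k\in P_k$, $k>l$, be its corrections. By (2.2),

$$\frac{f(x_k)-f^*}{\varepsilon_k}+\|x_k-p\|\le C\|u-p\|+\varepsilon_k\qquad\forall u\in D^*.\tag{2.4}$$

Both terms on the left are nonnegative. Thus $\{x_k\}$ is a bounded minimizing sequence, and its weak limit points lie in $W\cap D^*$. This proves (i).

Fix $j$. By continuity, $\min_{P_k}f_{\varepsilon_j}\to f_{\varepsilon_j}(w^j)$. Hence $\{z^{k,j}\}_k$ is a minimizing sequence for $f_{\varepsilon_j}$ on $W$. It is bounded, so it converges weakly to the unique minimizer $w^j$. Both $f$ and $\varphi$ are weakly lower semicontinuous, and $f_{\varepsilon_j}(z^{k,j})\to f_{\varepsilon_j}(w^j)$. Therefore $\varphi(z^{k,j})\to\varphi(w^j)$, and (B1) gives strong convergence. Next, $f_{\varepsilon_j}(w^j)\le f^*+\varepsilon_j\varphi(\bar x)$, so $w^j\to\bar x$ by Lemma 2.1. This proves (ii).

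Let $\eta>0$. By (ii), we can choose $p=z^{l,j}$ with $\|p-\bar x\|\le\eta$. Taking $u=\bar x$ in (2.4), we obtain, for all large $k$,

$$\frac{f(x_k)-f^*}{\varepsilon_k}\le C\eta+\varepsilon_k,\qquad\|x_k-\bar x\|\le(C+2)\eta.$$

Since $x_k\in P_k$, condition (2.3) gives $f_{\varepsilon_k}(z^{k,k})\le f_{\varepsilon_k}(x_k)+\varepsilon_k^2$. Consequently,

$$\limsup_{k\to\infty}\Big[\frac{f(z^{k,k})-f^*}{\varepsilon_k}+\varphi(z^{k,k})\Big]\le C\eta+\sup_{\|x-\bar x\|\le(C+2)\eta}\varphi(x).$$

The right-hand side tends to $\varphi(\bar x)$ as $\eta\to0$, and Lemma 2.1 yields (iii). □

It remains to compute corrections in finitely many steps from inexact gradients, with a constant $C$ independent of $p$ and $\delta$.

## 3. Properties of the inexact auxiliary problems

For $v\in E^*$ and $x\in D$, define

$$s(v,x)=\min\{c\ge0:\ \langle v,u-x\rangle+c\|u-x\|\ge0\ \ \forall u\in D\},\qquad r(x)=s(\nabla f(x),x).$$

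By the subdifferential sum rule, $r$ is the residual described in the introduction. Directly from the definition,

$$s(v,x)\le\|v\|,\qquad|s(v,x)-s(v',x)|\le\|v-v'\|,\tag{3.1}$$

and $s(v,x)=\|v\|$ if $D=E$. The available information about $f$ is as follows.

- **(A4)** Values of $f$ can be computed exactly on $E$. On request at $x\in D$, we receive some $g\in E^*$ satisfying (1.2), where $0\le\alpha<1$.

We call such a $g$ an *admissible vector at $x$*. It may depend on all earlier requests. By (3.1),

$$(1-\alpha)r(x)\le s(g,x)\le(1+\alpha)r(x),\qquad\|g\|\le2\|\nabla f(x)\|.\tag{3.2}$$

As in [4], auxiliary problems in which $f$ has been replaced by a linear function are assumed to be solved exactly. The first such problem, for $z\in D$ and $\lambda>0$, is

$$\min_{u\in D}\Big\{\langle g,u\rangle+\frac1{2\lambda}\|u-z\|^2\Big\}.\tag{3.3}$$

It has a solution by coercivity and reflexivity.

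**LEMMA 3.1.** *Let $x^+$ solve (3.3), and put $\sigma=\|x^+-z\|/\lambda$. Then*

$$s(g,x^+)\le\sigma,\qquad\langle g,z-x^+\rangle\ge\lambda\sigma^2,\qquad\sigma\le\|g\|.\tag{3.4}$$

*Proof.* For $u\in D$ and $\tau\in(0,1)$, compare $x^+$ with $x^++\tau(u-x^+)$. The distance from the latter point to $z$ is at most $\lambda\sigma+\tau\|u-x^+\|$. Dividing the resulting inequality by $\tau$ and letting $\tau\to0$ gives $\langle g,u-x^+\rangle+\sigma\|u-x^+\|\ge0$, which is the first assertion. For $u=z$ the distance equals $(1-\tau)\lambda\sigma$, and the same argument gives the second assertion. The third follows from the second. □

For the rest of this section, fix $p\in D$ and $\delta,M>0$. The second auxiliary problem is

$$\psi(g)=\inf_{u\in D}\{\langle g,u-p\rangle+2M\delta\|u-p\|\}.\tag{3.5}$$

**LEMMA 3.2.** *If $s(g,x)\le M\delta$ for some $x\in D$, then (3.5) has a solution, and each solution $\bar u$ satisfies*

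$$M\delta\|\bar u-p\|\le(\|g\|+M\delta)\|x-p\|.\tag{3.6}$$

*Proof.* For $u\in D$ we have $\langle g,u-x\rangle\ge-M\delta(\|u-p\|+\|x-p\|)$. Hence the objective in (3.5) is at least
$$M\delta\|u-p\|-(\|g\|+M\delta)\|x-p\|.$$
It is therefore coercive on $D$ and attains its infimum. Since it vanishes at $u=p$, (3.6) follows. □

For $t>0$, put

$$\Delta_t(x)=\frac{f(x)-f(x-t(p-x))}{t}.$$

By convexity, $\Delta_t(x)\le\langle\nabla f(x),p-x\rangle$. By the mean value theorem and the continuity of $\nabla f$,

$$x_m\to\hat x,\quad t_m\to0\quad\Longrightarrow\quad\Delta_{t_m}(x_m)\to\langle\nabla f(\hat x),p-\hat x\rangle.\tag{3.7}$$

Let $g$ be admissible at $x\in D$. We say that $(x,g,t)$ *passes the test* if

$$s(g,x)\le M\delta,\tag{3.8}$$

$$\delta\|x-p\|\le\Delta_t(x)+\psi(g)+\delta^2.\tag{3.9}$$

The test uses function values along the direction $p-x$ and uses $g$ only on the differences $u-p$. For this reason the gradient error affects only the constant $C$ in (2.2).

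**PROPOSITION 3.3.** *If $(x,g,t)$ passes the test, then $x$ is a $(C,\delta)$-correction of $p$ with $C=2M/(1-\alpha)$.*

*Proof.* By (1.2), (3.2), and (3.8), we have $\|g-\nabla f(x)\|\le\alpha M\delta/(1-\alpha)$. For each $u\in D$, it follows that

$$\begin{aligned}\Delta_t(x)+\psi(g)&\le\langle\nabla f(x),p-x\rangle+\langle g,u-p\rangle+2M\delta\|u-p\|\\&\le\langle\nabla f(x),u-x\rangle+\Big(2+\frac{\alpha}{1-\alpha}\Big)M\delta\|u-p\|\\&\le f(u)-f(x)+C\delta\|u-p\|.\end{aligned}$$

Together with (3.9), this is (2.2). □

We call $\{q_m\}\subseteq D$ a *search sequence* if, for every $x\in D$ and $v\in E^*$, it has a subsequence along which $q_m\to x$ and $s(v,q_m)\to s(v,x)$. This notion does not depend on $f$. For $D=E$, any dense sequence will do.

**LEMMA 3.4.** *If $E$ is separable, then a search sequence exists.*

*Proof.* The dual of a separable reflexive space is separable. Hence so is the subset $\{(x,v,s(v,x)):x\in D,\ v\in E^*\}$ of $E\times E^*\times\mathbb R$. List a countable dense subset of it as $(q_m,v_m,s(v_m,q_m))$, repeating each element infinitely often. By (3.1), $\{q_m\}$ has the required property. □

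**PROPOSITION 3.5.** *Let $\{q_m\}$ be a search sequence and $M\ge3$. Then there is an $m$ such that $(q_m,g,2^{-m})$ passes the test for every admissible vector $g$ at $q_m$.*

*Proof.* Since $f\ge f^*$ on $D$, the function $f+\delta\|\cdot-p\|$ has a minimizer $\hat x$ on $D$. With $v=\nabla f(\hat x)$, the optimality condition reads

$$\langle v,u-\hat x\rangle+\delta\|u-p\|\ge\delta\|\hat x-p\|\qquad\forall u\in D.\tag{3.10}$$

By the triangle inequality, $r(\hat x)\le\delta$. Take a subsequence along which $q_m\to\hat x$ and $s(v,q_m)\to r(\hat x)$. Along it, $r(q_m)\to r(\hat x)$ by (3.1).

For large $m$ in this subsequence, every admissible $g$ at $q_m$ therefore satisfies $s(g,q_m)\le3\delta$ and $\|g-v\|\le2\delta$. The first inequality gives (3.8). The second, together with (3.10), gives

$$\psi(g)\ge\inf_{u\in D}\{\langle v,u-p\rangle+\delta\|u-p\|\}\ge\delta\|\hat x-p\|-\langle v,p-\hat x\rangle.$$

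In view of (3.7), condition (3.9) also holds for large $m$ in the subsequence. □

## 4. Descent method with inexact gradients

We treat three cases.

- **(C1)** $\alpha<1/2$ and $M\ge6/\kappa$, where $\kappa=1-2\alpha$.
- **(C2)** $E$ is a Hilbert space, $D=E$, $\alpha<1$, and $M\ge6/\kappa$, where $\kappa=\sqrt{1-\alpha^2}$.
- **(C3)** $E$ is separable, $\alpha<1$, $M\ge3$, and a search sequence $\{q_m\}$ is given.

In the first two cases, the choice of $M$ requires an upper bound for $\alpha$. In the third, $\alpha$ may be unknown.

The inner algorithm performs descent steps for the function

$$h(x)=f(x)+2\delta\|x-p\|.$$

Its acceptance rule combines a decrease proportional to the step length, as in Ekeland's principle [7], with a forcing term of the kind used in direct search methods [11].

**ALGORITHM 4.1** (input: $p\in D$, $\delta>0$).

*Step 1.* Set $z=p$ and $m=1$.

*Step 2.* Set $\lambda=2^{-m}$ and $x_0=z$. For $i=0,\dots,m-1$, request an admissible vector $g_i$ at $x_i$, and let $x_{i+1}$ solve (3.3) with $g=g_i$. Request an admissible vector $g_m$ at $x_m$.

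*Step 3.* If $(x_m,g_m,\lambda)$ passes the test, return $x_m$. In case (C3), also request an admissible vector $g$ at $q_m$, and return $q_m$ if $(q_m,g,\lambda)$ passes the test.

*Step 4.* Take $x_1,\dots,x_m$ as trial points. If $s(g_m,x_m)\le M\delta$, add the trial point $z+\lambda(\bar u-z)$, where $\bar u$ solves (3.5) with $g=g_m$. If some trial point $y$ satisfies

$$h(y)+\delta\|y-z\|\le h(z)-\lambda^2,\tag{4.1}$$

set $z=y$ (a *descent step*). Otherwise set $m=m+1$ (a *null step*). Go to Step 2.

All problems (3.3) in Step 2 have the same center $z$. They are repeated in order to find a point near $z$ with a small residual, where the gradient error is also small.

**THEOREM 4.1.** *Suppose that (A1)–(A4) and one of (C1)–(C3) hold. Then, for every choice of admissible vectors, Algorithm 4.1 stops after finitely many steps. It returns a $(C,\delta)$-correction of $p$ with $C=2M/(1-\alpha)$.*

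*Proof.* By Proposition 3.3, only termination has to be proved. Suppose that the algorithm does not stop.

All trial points lie in $D$, where $h\ge f^*$. By (4.1), only finitely many descent steps are made with each value of $m$. Thus $m$ runs through all positive integers. In case (C3), this contradicts Proposition 3.5.

Consider cases (C1) and (C2). By (4.1), the total length of the descent steps is at most $(h(p)-f^*)/\delta$. Hence the centers $z$ converge strongly to some $\hat z\in D$. From now on, $z,x_i,g_i,\lambda$ refer to the pass which ends with the null step from $m$ to $m+1$, and limits are taken as $m\to\infty$.

Choose a ball around $\hat z$ on which $\|\nabla f\|\le G$. If $x_i$ lies in this ball, then $\|x_{i+1}-z\|\le2G\lambda$ by (3.2) and (3.4). By induction, for large $m$ all the points $x_0,\dots,x_m$ lie in the ball, and

$$\max_{i\le m}\|x_i-\hat z\|\to0,\qquad\omega_m:=\max_{i<m}\|\nabla f(x_{i+1})-\nabla f(x_i)\|\to0.$$

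Put $r_i=r(x_i)$ and $\sigma_i=\|x_{i+1}-z\|/\lambda$. Since $x_{i+1}$ violates (4.1),

$$\langle\nabla f(x_{i+1}),z-x_{i+1}\rangle\le f(z)-f(x_{i+1})<3\delta\lambda\sigma_i+\lambda^2.\tag{4.2}$$

We first show that

$$\limsup_{m\to\infty}r(x_m)\le3\delta/\kappa.\tag{4.3}$$

In case (C1), put $b_i=\alpha r_i+\omega_m$, so that $\|g_i-\nabla f(x_{i+1})\|\le b_i$. By (3.4), the left-hand side of (4.2) is at least $\lambda\sigma_i(\sigma_i-b_i)$. Hence $\sigma_i(\sigma_i-b_i-3\delta)<\lambda$, which implies $\sigma_i\le b_i+3\delta+\sqrt\lambda$. Using (3.1) and (3.4), we obtain

$$r_{i+1}\le\sigma_i+b_i\le2\alpha r_i+3\delta+2\omega_m+\sqrt\lambda.$$

Since $r_0\le G$, it follows that

$$r(x_m)\le(2\alpha)^mG+\frac{3\delta+2\omega_m+\sqrt\lambda}{1-2\alpha},$$

and (4.3) holds.

In case (C2), identify $E^*$ with $E$. Then $x_1=z-\lambda g_0$ and $\sigma_0=\|g_0\|\ge(1-\alpha)r_0$. Squaring (1.2) gives

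$$2\langle\nabla f(z),g_0\rangle\ge\sigma_0^2+\kappa^2r_0^2\ge2\kappa r_0\sigma_0.$$

Thus (4.2) with $i=0$ yields $\sigma_0(\kappa r_0-\omega_m-3\delta)<\lambda$. Both $r_0$ and $r(x_m)$ tend to $\|\nabla f(\hat z)\|$. If this limit exceeded $3\delta/\kappa$, the left-hand side of the last inequality would have a positive lower limit, whereas $\lambda\to0$. So (4.3) holds again.

In both cases, (3.2), (4.3), and $1+\alpha<2$ show that $(x_m,g_m)$ satisfies (3.8) for large $m$. Hence $y=z+\lambda(\bar u-z)$ is a trial point. The points $\bar u$ are bounded by (3.6), so $y\to\hat z$. Using (4.3) once more, we have, for large $m$,

$$\|g_m-\nabla f(y)\|\le\alpha r(x_m)+\|\nabla f(x_m)-\nabla f(y)\|\le M\delta.\tag{4.4}$$

Convexity and the triangle inequality give

$$\begin{aligned}f(y)-f(z)&\le\lambda\langle\nabla f(y),\bar u-z\rangle,\\ \|y-p\|-\|z-p\|&\le\lambda(\|\bar u-p\|-\|z-p\|),\\ \|y-z\|&\le\lambda(\|\bar u-p\|+\|z-p\|).\end{aligned}$$

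Since $y$ violates (4.1), these inequalities imply

$$\begin{aligned}\delta\|z-p\|&<\langle\nabla f(y),p-z\rangle+\langle\nabla f(y),\bar u-p\rangle+3\delta\|\bar u-p\|+\lambda\\&\le\langle\nabla f(y),p-z\rangle+\psi(g_m)+\lambda,\end{aligned}\tag{4.5}$$

where the second line uses (4.4) and $M+3\le2M$.

By (3.7), both $\Delta_\lambda(x_m)$ and $\langle\nabla f(y),p-z\rangle$ tend to $\langle\nabla f(\hat z),p-\hat z\rangle$. Also, $\|x_m-z\|\to0$. Therefore (4.5) shows that $(x_m,g_m,\lambda)$ satisfies (3.9) for large $m$. The algorithm would then have stopped at Step 3, a contradiction. □

We can now describe the method for problem (1.1).

**Method.** Choose $M$ according to one of (C1)–(C3), and a positive sequence $\varepsilon_k\to0$. Set $P_0=\emptyset$. The $k$th iteration, $k=1,2,\dots$, has three parts.

(a) For all $1\le j\le l<k$, apply Algorithm 4.1 with $p=z^{l,j}$ and $\delta=\varepsilon_k$.

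(b) Choose a polytope $P_k\subseteq D$ containing $P_{k-1}$, the points returned in (a), and the points $y^{k-1,j}$ for $1\le j<k$. In case (C3), include $q_k$ as well.

(c) For $j=1,\dots,k$, find $z^{k,j}$ satisfying (2.3). Request an admissible vector $g$ at $z^{k,j}$, and let $y^{k,j}$ solve

$$\min_{y\in D}\{\langle g,y\rangle+\varepsilon_j\varphi(y)\}.\tag{4.6}$$

Set $z^k=z^{k,k}$.

Problem (4.6) is the auxiliary problem of [4], and it has a unique solution by (B1). It is needed only to identify the limit when $\alpha=0$.

**THEOREM 4.2.** *Suppose that (A1)–(A4), (B1), and one of (C1)–(C3) hold. Then, for every choice of admissible vectors:*

(i) *each iteration of the method requires finitely many function values, admissible vectors, and auxiliary problems;*

(ii) *$\{z^k\}$ converges strongly to a solution $\bar x$ of (1.1), and $f(z^k)-f^*=o(\varepsilon_k)$;*

(iii) *$\bar x$ is the $\varphi$-minimal solution $x^*$ if $\alpha=0$, or if $\bigcup_kP_k$ is dense in $D$. The latter condition always holds in case (C3).*

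*Proof.* Part (a) is finite by Theorem 4.1. In part (c), write the points of $P_k$ as convex combinations of its $n$ vertices. Then $f_{\varepsilon_j}$ becomes a finite convex function on $\mathbb R^n$, to be minimized on the unit simplex. Its values at the center and the vertices of a larger cube bound it from above and below on that cube, and hence bound its Lipschitz constant on the simplex. Thus finitely many values suffice to guarantee (2.3). This proves (i).

By Theorem 4.1, the hypothesis of Proposition 2.3 holds with $C=2M/(1-\alpha)$. This gives (ii), where $\bar x$ minimizes $\varphi$ on $W\cap D^*$.

If $\bigcup_kP_k$ is dense in $D$, then $W=D$ and $\bar x=x^*$. This applies in case (C3), since a search sequence is dense in $D$.

Finally, let $\alpha=0$. Fix $j$ and write $w=w^j$, $\varepsilon=\varepsilon_j$, and $v_k=\nabla f(z^{k,j})$. By Proposition 2.3(ii), $v_k\to\nabla f(w)$. By the growth condition in (B1), the points $y^{k,j}\in W$ are bounded. The optimality condition for $w$ says that it minimizes $\langle\nabla f(w),\cdot\rangle+\varepsilon\varphi$ on $W$. Therefore, as $k\to\infty$,

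$$\langle v_k,x^*\rangle+\varepsilon\varphi(x^*)\ge\langle v_k,y^{k,j}\rangle+\varepsilon\varphi(y^{k,j})\ge\langle\nabla f(w),w\rangle+\varepsilon\varphi(w)-o(1).$$

In the limit we obtain

$$\varepsilon[\varphi(w)-\varphi(x^*)]\le\langle\nabla f(w),x^*-w\rangle\le f^*-f(w)\le0.$$

Thus $\varphi(w^j)\le\varphi(x^*)$ for all $j$. Since $w^j\to\bar x\in D^*$, we conclude that $\bar x=x^*$. □

For unconstrained problems in separable spaces, the direction of the gradient is not needed at all. It is enough to know its length up to a constant factor.

**COROLLARY 4.3.** *Let (A1)–(A3) and (B1) hold, with $E$ separable and $D=E$. Suppose that at each $x$ we can obtain $f(x)$ and a number $\nu(x)$ such that*

$$c\|\nabla f(x)\|\le\nu(x)\le\|\nabla f(x)\|,$$

*where the constant $c>0$ may be unknown. Then there is a method with finite iterations which uses only this information and converges strongly to $x^*$.*

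*Proof.* Take a dense sequence $\{q_m\}$. In the method for case (C3), omit the points $y^{k,j}$. Replace Algorithm 4.1 by a search for the first $m$ such that

$$\nu(q_m)\le2\delta,\qquad\delta\|q_m-p\|\le\Delta_{2^{-m}}(q_m)+\delta^2.$$

The point $\hat x$ in (3.10) satisfies $\|\nabla f(\hat x)\|\le\delta$ and $\langle\nabla f(\hat x),p-\hat x\rangle\ge\delta\|\hat x-p\|$. By continuity of $\nabla f$ and (3.7), the search is finite. For the point $x$ found and every $u\in E$,

$$\Delta_{2^{-m}}(x)\le\langle\nabla f(x),p-x\rangle\le f(u)-f(x)+(2\delta/c)\|u-p\|.$$

Hence $x$ is a $(2/c,\delta)$-correction of $p$, and Proposition 2.3 applies with $W=E$. □

## 5. Sharpness of the error levels

We now show that the restrictions in Theorem 4.2 are inherent in the problem. Throughout this section $D=E$. Let $\mathcal Q$ be the class of continuous convex quadratic functions on $E$ which attain their minimum. These functions have Lipschitz continuous gradients, as required in [4].

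A *deterministic method* is any rule which chooses its requests and its outputs $z^1,z^2,\dots$ from the previous answers, with finitely many requests before each output. It *succeeds at level $\alpha$* if, for every $f\in\mathcal Q$, it produces a sequence converging strongly to a minimizer whenever the values are exact and the gradient answers satisfy (1.2).

The proofs use the resisting oracle technique of Nemirovsky and Yudin [14]. The first construction is related to Seidman's examples of divergent least-squares projection methods [17].

**THEOREM 5.1.** *If $E$ is an infinite-dimensional Banach space, then no deterministic method succeeds at level $\alpha=1$.*

*Proof.* Suppose that some method succeeds. We always answer $g=0$, which satisfies (1.2).

We construct functionals $\xi_j,\eta_j\in E^*$, points $a_j$, increasing finite-dimensional subspaces $V_j$, and increasing indices $k_j$, such that

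$$\xi_l(a_j)=0,\qquad\eta_l(a_j)=1\qquad(l\le j).\tag{5.1}$$

Start with $a_0=0$, $V_0=\{0\}$, and $k_0=0$. We use the notation

$$B_j(x)=8^{-j}\big[(\xi_j(x)+\eta_j(x)-1)^2+(\eta_j(x)-1)^2-2\big],$$

$$F_j(x)=\sum_{l<j}B_l(x)+8^{-j}\big[(\xi_j(x)-1)^2-1\big].$$

At step $j$, let $Z$ be the common kernel of $\xi_l,\eta_l$ for $l<j$. It has finite codimension. Choose $v\in Z$ outside the span of $V_{j-1}$ and $a_{j-1}$. Choose $\xi_j$ of norm one which vanishes on this span and has $\xi_j(v)\ne0$.

The point $a_{j-1}+v/\xi_j(v)$ minimizes every term of $F_j$. Hence $F_j\in\mathcal Q$, and $\xi_j=1$ at all its minimizers. When applied to $F_j$, the method therefore gives an output with

$$\xi_j(z^{k_j})>1/2\tag{5.2}$$

for some $k_j>k_{j-1}$. Let $V_j$ be the span of $V_{j-1}$, $a_{j-1}$, $z^{k_j}$, and all points requested before this output.

The infinite-dimensional space $Z\cap\ker\xi_j$ contains a unit vector at distance at least $1/3$ from $V_j$. Indeed, by Riesz's lemma it contains infinitely many unit vectors at mutual distances at least $3/4$. They cannot all lie within $1/3$ of $V_j$, because bounded subsets of $V_j$ are relatively compact.

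Scale this vector to a vector $w$ of length $2^{-j}$. By the Hahn–Banach theorem, there is an $\eta_j$ which vanishes on $V_j$ and satisfies $\eta_j(w)=1$ and $\|\eta_j\|\le3\cdot2^j$. With $a_j=a_{j-1}+w$, condition (5.1) holds. This completes the construction.

Since $\sum_j8^{-j}(1+\|\eta_j\|)^2<\infty$, the function $f=\sum_jB_j$ is a continuous convex quadratic. By (5.1), the point $\lim_ja_j$ minimizes every $B_j$, so $f\in\mathcal Q$.

On $V_j$ we have $\eta_j=0$, and $\xi_l=\eta_l=0$ for $l>j$. Hence $f=F_j$ on $V_j$. The run of the method on $f$ thus coincides with its run on $F_j$ up to the output $z^{k_j}$. Since $\xi_j(z^{k_{j-1}})=0$ for $j\ge2$, (5.2) gives $\|z^{k_j}-z^{k_{j-1}}\|>1/2$. The outputs for $f$ do not converge strongly, a contradiction. □

Combining this with Theorem 4.2 gives the exact threshold.

**COROLLARY 5.2.** *In an infinite-dimensional separable reflexive Banach space, a deterministic method succeeding at level $\alpha\ge0$ exists if and only if $\alpha<1$.*

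The last result shows that separability is needed both for the larger error range in general spaces and for the identification of the limit.

**PROPOSITION 5.3.** *Let $\Gamma$ be an uncountable set.*

(i) *The reflexive space $\mathbb R\times\ell_2(\Gamma)$ has an equivalent norm for which no deterministic method succeeds at level $1/2$.*

(ii) *Let $E=\ell_2(\Gamma)$ with its usual norm, and let $\alpha>0$. No deterministic method converges to the solution of least norm for all $f\in\mathcal Q$ and all answers satisfying (1.2).*

*Proof.* Denote the coordinate vectors by $e_\gamma$.

(i) Put

$$\|(t,x)\|=\max\Big\{|t|,\ \sup_{\gamma}|x_\gamma-t|,\ \tfrac12\|x\|_2\Big\}.$$

Let $\xi_0(t,x)=t$ and $\xi_\gamma(t,x)=x_\gamma$. Then $\|\xi_\gamma-\xi_0\|\le1$. Also $\|\xi_\gamma\|\ge2$, because $(1,2e_\gamma)$ has norm one.

Consider $f_\gamma(t,x)=(x_\gamma-1)^2$. At any point with $x_\gamma=0$, its value is $1$ and its gradient is $-2\xi_\gamma$. There the vector $-2\xi_0$ satisfies (1.2) with $\alpha=1/2$.

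Give the method the answers $1$ and $-2\xi_0$ at every request. Its requests and outputs are countably many and have countable supports, so some $\gamma$ lies outside all these supports. The run is then a valid run for $f_\gamma$. All its outputs have $x_\gamma=0$, whereas all minimizers have $x_\gamma=1$.

(ii) Fix $\beta\in\Gamma$ and run the method on $(x_\beta-1)^2$ with exact gradients. Choose $\gamma\ne\beta$ outside the supports of all requested points. For the function $(x_\beta+\alpha x_\gamma-1)^2$, the same answers give exact values and satisfy (1.2). The solutions of least norm for the two functions are $e_\beta$ and $(e_\beta+\alpha e_\gamma)/(1+\alpha^2)$, and one sequence cannot converge to both. □

## 6. Conclusions

For solvable convex problems with Fréchet differentiable cost functions and exact function values, strong convergence does not require the relative gradient error to vanish. Every level below $1/2$ can be tolerated in all reflexive spaces. In separable reflexive spaces, every level below $1$ can be tolerated, and the $\varphi$-minimal solution is still found. Both bounds are sharp for deterministic methods.

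The method pays for this robustness with finite-dimensional subproblems of growing size and, in case (C3), with a search that may be long. We have not bounded the total work or tested the method numerically. Efficient versions with bounded memory, and versions which use no function values, remain to be studied.
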